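# Normal–Wishart posterior approximation in misspecified multiresponse regression: rigidity and sharp smoothness lower bounds

Claude

*Autonomous unpublished manuscript*

Rossi and Vila approximate the posterior of a multiresponse regression model by a normal–Wishart density, and state its $L_1$ convergence for $C^1$ models, correct or not. We determine how much of this can hold under misspecification. We consider identifiable full-rank models with $s$ regression parameters in a compact cube, and true distributions with a unique, interior, best-fitting parameter. First, the approximation converges for all such truths only if the model is a reparametrized multivariate linear model with common regressors. Second, no other simple approximation can replace it. For each $0<\alpha<1$ there is a $C^{1,\alpha}$ model whose posterior is almost surely asymptotically singular to every log-concave density, at every such truth with a misspecified mean. Third, the critical number of log-concave mixture components for $C^{1,\alpha}$ models is $n^{s(1-\alpha)/(2+2\alpha)}$. On finite designs, any larger order suffices on average over truths. For any smaller order there is a model in which the error tends to its maximum along a subsequence, at every such misspecified truth. We obtain the corresponding order for every modulus of continuity.

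**Keywords:** multiresponse nonlinear regression; misspecification; Bernstein–von Mises theorem; Laplace approximation; log-concave mixtures

## 1. Introduction

When several regression models are compared, most of them are wrong. A posterior approximation intended for model selection must therefore be assessed under misspecification. Rossi and Vila [1] proposed one for the multiresponse model with unknown error covariance, whose Bayesian analysis goes back to Box and Draper [2]. It is the product of a normal density with Gauss–Newton precision and a Wishart density. It needs no prior and only first derivatives of the regression function. Theorem 4.5 of [1] states that it is almost surely $L_1$-convergent for $C^1$ regression functions, and its assumptions allow the model to be incorrect.

Under misspecification, the posterior concentrates near the minimizers of the Kullback–Leibler divergence [3–5]. Kleijn and van der Vaart [6] prove asymptotic normality when this divergence has a nondegenerate second-order expansion at its minimizer. Miller [7] obtains almost sure convergence using bounded third derivatives; see also the review [8]. The limiting precision is a Hessian, so it is known that the Gauss–Newton matrix can be wrong. Non-normal behaviour is also known when there are several minimizers [3, 5] or when the minimizer is on the boundary [9, 10].

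These results leave two questions. For which models is the approximation of [1] valid? For the other $C^1$ models, can a better centre, a better covariance or a few more components repair it?

We answer both for identifiable full-rank models and unique interior minimizers. The first question is settled by a rigidity theorem: validity under all small misspecifications forces the textbook multivariate linear model. The answer to the second is negative, and our main results say by how much. We construct models for which the failure occurs at *every* such truth with a misspecified mean. The $L_1$ error tends to its maximal value 2, and the number of components needed to avoid this matches an upper bound valid on finite designs. To our knowledge, neither the characterization nor these bounds were previously available.

Several tools are borrowed. Testing convexity by touching paraboloids comes from viscosity theory [11]. Deriving generic quadratic growth from Alexandrov's theorem is familiar in optimization; see [12]. Bounding an averaged posterior variance by convexity is the usual control of thermal fluctuations in spin glasses [13]. Our examples are lacunary series of Weierstrass type. The two obstructions in the rigidity theorem are related to intrinsic curvature [14] and to unequal regressors in seemingly unrelated regressions [15].

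Section 2 sets up the framework and Section 3 gives the rigidity theorem. Sections 4 and 5 contain the upper and lower bounds. Section 6 examines two cases, and Appendix A contains the longer proofs.

## 2. Multiresponse modeling framework

The fitted model is

$$y_i=f(x_i,\theta)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N_d(0,\Lambda^{-1}),\qquad i=1,\dots,n.$$

The $x_i$ are i.i.d. with law $P_X$ on a compact set $\mathcal X$. The parameter $\eta=(\theta,\Lambda)$ lies in $\Theta\times\mathcal S$, where $\Theta\subset\mathbb R^s$ is a closed cube and $\mathcal S$ is the set of positive definite $d\times d$ matrices. Its dimension is $k=s+d(d+1)/2$.

Write $f_\theta=f(\cdot,\theta)$, let $\dot f_\theta$ be its derivative in $\theta$, and put $\langle g_1,g_2\rangle=E[g_1(x)'g_2(x)]$. The following assumptions $\mathcal H$ are in force throughout.

$H_1$ The functions $f$ and $\dot f$ are continuous on $\mathcal X\times\Theta$.

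$H_2$ The map $\theta\mapsto f_\theta\in L^2(P_X)$ is one-to-one, and so is its derivative at every point.

$H_3$ The prior has a continuous, strictly positive probability density on $\Theta\times\mathcal S$.

By compactness, $\theta\mapsto f_\theta$ is then bi-Lipschitz.

The data come from a *truth*

$$y_i=\mu(x_i)+\Sigma^{1/2}e_i,$$

where $\mu$ is bounded and measurable and $\Sigma\in\mathcal S$. The $e_i$ are i.i.d., independent of the design, with mean zero, identity covariance and finite fourth moments. Let

$$S_n(\theta)=\frac1n\sum_i(y_i-f_\theta(x_i))(y_i-f_\theta(x_i))',\qquad S(\theta)=\Sigma+E[(\mu-f_\theta)(\mu-f_\theta)'],$$

$$\ell_n(\eta)=\frac n2\{\log|\Lambda|-\operatorname{tr}\Lambda S_n(\theta)\},\qquad K(\eta)=\frac12\{\operatorname{tr}\Lambda S(\theta)-\log|\Lambda|\}.$$

A truth is *regular* if $K$ has a unique minimizer $\eta_o=(\theta_o,\Lambda_o)$ and $\theta_o$ is interior to $\Theta$. Its *mean is misspecified* if $\mu\ne f_\theta$ in $L^2(P_X)$ for every $\theta$. A regular truth has *quadratic growth* if $K(\eta)-K(\eta_o)\ge c|\eta-\eta_o|^2$ near $\eta_o$ for some $c>0$.

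Let $p_n$ be the posterior density and $\hat\eta_n=(\hat\theta_n,\hat\Lambda_n)$ a measurable maximizer of $\ell_n$. The approximation of [1, Equation (10)] is

$$\hat p_n(\theta,\Lambda)\propto\mathcal N_s\Big(\theta\,\Big|\,\hat\theta_n,\Big[\sum_i\dot f_{\hat\theta_n}(x_i)'\hat\Lambda_n\dot f_{\hat\theta_n}(x_i)\Big]^{-1}\Big)\,|\Lambda|^{n/2}e^{-\frac n2\operatorname{tr}\Lambda S_n(\hat\theta_n)}.$$

We study two errors:

$$D_n=\|p_n-\hat p_n\|_1,\qquad R_n(M)=\inf_q\|p_n-q\|_1 .$$

The infimum is over all mixtures $q$ of at most $M$ log-concave densities on $\mathbb R^k$. The mixture may thus depend on the data, the prior and the truth. Since $\hat p_n$ is log-concave, $R_n(1)\le D_n\le2$.

For $h=(u,\Delta)$ with $\Delta$ symmetric, define the quadratic form

$$J(h)=\langle\dot f_{\theta_o}u,\Lambda_o\dot f_{\theta_o}u\rangle+\tfrac12\operatorname{tr}(\Lambda_o^{-1}\Delta)^2 .$$

We identify quadratic forms with their matrices. The next lemma collects standard facts.

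**LEMMA 2.1** *Let the truth be regular.*

*(a) Almost surely, $\hat\eta_n\to\eta_o$ and the posterior concentrates at $\eta_o$. In the coordinates $\sqrt n(\eta-\hat\eta_n)$, the density $\hat p_n$ converges almost surely in $L_1$ to $\mathcal N(0,J^{-1})$.*

*(b) There are vectors $\xi_n=O_P(1)$ such that, uniformly for bounded $h$,*

$$\ell_n(\eta_o+h/\sqrt n)-\ell_n(\eta_o)=-n\{K(\eta_o+h/\sqrt n)-K(\eta_o)\}+\xi_n'h+o_P(1).$$

*Under quadratic growth, $\sqrt n(\hat\eta_n-\eta_o)=O_P(1)$.*

*(c) If $K(\eta_o+h)-K(\eta_o)=\frac12H(h)+o(|h|^2)$ with $H$ positive definite, then $\|p_n-\mathcal N(\hat\eta_n,(nH)^{-1})\|_1\to0$ in probability. In particular, $D_n\to0$ in probability when $\mu=f_{\theta_o}$.*

## 3. Models for which the normal–Wishart approximation is valid

We first need a partial converse of Lemma 2.1(c), without second derivatives.

**PROPOSITION 3.1** *Suppose that a regular truth has quadratic growth and that $D_n\to0$ in probability. Then, as $r\to0$ through the values $2^{-j}$,*

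$$r^{-2}\{K(\eta_o+rh)-K(\eta_o)\}\longrightarrow\tfrac12J(h)$$

*in Lebesgue measure on the unit ball.*

**THEOREM 3.2** *Under assumptions $\mathcal H$, the following are equivalent.*

*(i) $D_n\to0$ almost surely for every regular truth.*

*(ii) For some $\epsilon>0$, $D_n\to0$ in probability for every regular truth with Gaussian errors and $\inf_\theta\sup_x|\mu(x)-f(x,\theta)|<\epsilon$.*

*(iii) The integer $d$ divides $s$ and, on the support of $P_X$,*

$$f(x,\theta)=f_*(x)+B(\theta)z(x).\tag{1}$$

*Here $z$ is a vector of $s/d$ linearly independent regressors and $B(\theta)$ is a $d\times(s/d)$ matrix.*

By $H_2$, the entries of $B(\theta)$ are a reparametrization of $\theta$. Thus, within $\mathcal H$, the conclusion of [1, Theorem 4.5] holds for all regular truths only in the linear model with the same regressors for every response.

## 4. Upper bounds on finite designs

In this section $\mathcal X$ is finite and each of its points has positive probability. We fix $P_X$ and the law of $e_i$. The pair $(\mu,\Sigma)$ then ranges over an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure.

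**PROPOSITION 4.1** *For almost every $(\mu,\Sigma)$, the minimizer of $K$ is unique. If $\dot f$ is Lipschitz in $\theta$, then for almost every regular truth there is a positive definite $H$ such that*

$$\|p_n-\mathcal N(\hat\eta_n,(nH)^{-1})\|_1\to0\quad\text{in probability.}$$

A *modulus* is a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ and $\omega(t)\ge t$ on $[0,1]$. A model is $C^{1,\omega}$ if

$$|\dot f(x,\theta)-\dot f(x,\tilde\theta)|\le C\omega(|\theta-\tilde\theta|).$$

Define $\delta_n$ and $N_n$ by

$$n\,\delta_n\,\omega(\delta_n)=1,\qquad N_n=(\sqrt n\,\delta_n)^{-s}=\{\omega(\delta_n)/\delta_n\}^{s/2}.$$

Then $N_n\ge1$, and $N_n$ is bounded exactly when $\omega(t)=O(t)$. For $\omega(t)=t^\alpha$, the class is $C^{1,\alpha}$ and

$$N_n=n^{s(1-\alpha)/(2+2\alpha)}.$$

**THEOREM 4.2** *Let the design be finite and the model be $C^{1,\omega}$. Draw $(\mu,\Sigma)$ from any absolutely continuous law, independently of the $(x_i,e_i)$. If $M_n/N_n\to\infty$, then $R_n(M_n)\to0$ in the joint probability of the truth and the data.*

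## 5. Lower bounds

### 5.1. *Densities concentrated on a comb*

Let $\mathcal L$ be a translate of $\mathbb Z^s$ and let $P>0$. A *cell* is a cube of side $P$ centred at a point of $P\mathcal L$. A *$\delta$-tooth* is a concentric cube of side $2\delta P$.

**LEMMA 5.1** *Let $0<\delta\le1/4$. Suppose that a density $p$ on $\mathbb R^s$ gives mass at most $\gamma$ to each cell, and mass at least $1-\epsilon$ to the union of the $\delta$-teeth. Then every mixture $q$ of $M$ log-concave densities satisfies*

$$\|p-q\|_1\ge2(1-\epsilon-3^sM\gamma-2s\delta).$$

*Proof* First take a unimodal density on the line. Discard the cell containing its mode and the two adjacent cells. Each remaining tooth has at most $2\delta$ times the mass of the adjacent interval of length $P$ on the side of the mode. These intervals are disjoint, so the remaining teeth have total mass at most $2\delta$.

Marginals of log-concave densities are log-concave [16], hence unimodal. Apply the preceding bound to each coordinate of one component of $q$. Apart from $3^s$ exceptional teeth, that component gives the teeth total mass at most $2s\delta$.

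Remove the exceptional teeth of all $M$ components. The union of the remaining teeth has $p$-mass at least $1-\epsilon-3^sM\gamma$ and $q$-mass at most $2s\delta$. ■

### 5.2. *A family of models*

Take $d=s+1$, $\Theta=[0,1]^s$ and a single design point. For an even integer $b\ge2$, let

$$\psi(u)=\int_0^u\sin^{b-1}(2\pi v)\,dv .$$

This function has period one and satisfies

$$\psi(u+\tfrac12)=\psi(\tfrac12)-\psi(u),\qquad \psi(u)\asymp\operatorname{dist}(u,\mathbb Z)^b,\qquad |\psi''(u)|\le C\operatorname{dist}(u,\mathbb Z)^{b-2}.\tag{2}$$

Let $P_1>P_2>\cdots$ be powers of $1/3$, and let $A_m>0$ satisfy $\sum A_m/P_m<\infty$. We consider

$$f(\theta)=(\theta,F(\theta)),\qquad F(\theta)=\sum_{a=1}^s\sum_{m\ge1}A_m\psi(\theta_a/P_m).\tag{3}$$

These models satisfy $H_1$ and $H_2$. They have many regular truths with misspecified mean. Indeed, if $\mu$ is close to $f(\theta)$ for an interior $\theta$, all minimizers are interior, and Proposition 4.1 gives uniqueness almost everywhere.

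### 5.3. *Main results*

**THEOREM 5.2** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and let $M_n\ge1$ be integers with $M_n/N_n\to0$. There are a $C^{1,\omega}$ model of the form (3) and a deterministic sequence $n_m\to\infty$ with the following property. For every prior satisfying $H_3$ and every regular truth with misspecified mean,*

$$R_{n_m}(M_{n_m})\longrightarrow2\quad\text{a.s.}$$

Theorems 4.2 and 5.2 identify $N_n$ as the critical order, with no logarithmic gap. They also complement Proposition 4.1, as follows.

**COROLLARY 5.3** *For a modulus $\omega$, the following are equivalent.*

*(i) In every $C^{1,\omega}$ model on a finite design satisfying $\mathcal H$, and for almost every regular truth, the $L_1$ distance from $p_n$ to the set of normal densities tends to zero in probability.*

*(ii) $\omega(t)=O(t)$ as $t\to0$.*

*Proof* By concavity, $\omega(t)/t$ is either bounded or tends to infinity. In the first case apply Proposition 4.1. In the second apply Theorem 5.2 with $M_n=1$. ■

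Theorem 5.2 concerns a subsequence of sample sizes. In every Hölder class below the threshold, complete failure can also occur along the whole sequence.

**THEOREM 5.4** *Let $0<\alpha<1$. In (3), take an even $b\ge24/(1-\alpha)$ and*

$$P_m=3^{-m^2},\qquad A_m=P_m^{1+\alpha}.$$

*The model is $C^{1,\alpha}$. For every prior satisfying $H_3$ and every regular truth with misspecified mean,*

$$\lim_{n\to\infty}R_n\Big(\big\lfloor e^{\sqrt{\log n}/3}\big\rfloor\Big)=2\quad\text{a.s.}$$

In this model there is therefore a dichotomy over regular truths. If the mean is correct, $D_n\to0$ in probability by Lemma 2.1. If it is wrong, by however little, $D_n\to2$ almost surely, and every other log-concave approximation fails equally.

## 6. Two case studies

### 6.1. *A linear model with a shared parameter*

Take $f(\theta)=(\theta,\theta)$, $\Theta=[-1,1]$, $\mu=(a,-a)$ and $\Sigma=I$. Then $|S(\theta)|=1+2a^2+2\theta^2$.

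By Lemma 2.1(c), the limiting posterior variance of $\sqrt n(\theta-\hat\theta_n)$ is $(1+2a^2)/2$. Under $\hat p_n$ it is $1/2$. Hence $D_n$ has a positive limit in probability whenever $a\neq0$, and this limit tends to 2 as $a\to\infty$. Linearity alone is not enough for Theorem 3.2(i).

### 6.2. *The simulated selection problem of Rossi and Vila*

Under (1), the derivatives of each response with respect to $\theta$ span the same space of functions of $x$. In each of the five candidates of [1, Section 6.1], with the uniform design used there, the two responses give different spaces. Restrict any candidate to a parameter cube on which $H_1$ and $H_2$ hold. Theorem 3.2 then supplies Gaussian truths, with means arbitrarily close to that candidate, for which its normal–Wishart approximation does not converge.

## 7. Conclusion

Under assumptions $\mathcal H$, the approximation of [1] withstands all regular misspecifications exactly in the multivariate linear model with common regressors. On finite designs, a Lipschitz derivative ensures that some normal approximation works at almost every regular truth. No weaker modulus does, and $N_n$ measures the cost of the missing smoothness.

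These results concern the parameter posterior. They do not contradict the convergence of the Student predictive density in [1, Corollary 4.7], which for regular truths needs only consistency. Our upper bounds are proved for finite designs only, and non-identifiable models are outside our assumptions.

## References

[1] V. Rossi and J.-P. Vila, *Bayesian selection of multiresponse nonlinear regression model*, Statistics 42 (2008), pp. 291–311.

[2] G.E.P. Box and N.R. Draper, *The Bayesian estimation of common parameters from several responses*, Biometrika 52 (1965), pp. 355–365.

[3] R.H. Berk, *Limiting behavior of posterior distributions when the model is incorrect*, Ann. Math. Statist. 37 (1966), pp. 51–58.

[4] H. White, *Maximum likelihood estimation of misspecified models*, Econometrica 50 (1982), pp. 1–25.

[5] O. Bunke and X. Milhaud, *Asymptotic behavior of Bayes estimates under possibly incorrect models*, Ann. Statist. 26 (1998), pp. 617–644.

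[6] B.J.K. Kleijn and A.W. van der Vaart, *The Bernstein–von Mises theorem under misspecification*, Electron. J. Stat. 6 (2012), pp. 354–381.

[7] J.W. Miller, *Asymptotic normality, concentration, and coverage of generalized posteriors*, J. Mach. Learn. Res. 22 (2021), arXiv:1907.09611.

[8] N. Bochkina, *Bernstein–von Mises theorem and misspecified models: a review*, arXiv:2204.13614, 2022.

[9] N.A. Bochkina and P.J. Green, *The Bernstein–von Mises theorem and nonregular models*, Ann. Statist. 42 (2014), pp. 1850–1878.

[10] V.-E. Brunel, *Bernstein–von Mises theorem for log-concave posteriors*, arXiv:2602.10256, 2026.

[11] O. Alvarez, J.-M. Lasry, and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. 76 (1997), pp. 265–288.

[12] D. Drusvyatskiy and A.S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. 139 (2011), pp. 2519–2527.

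[13] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, New York, 2013.

[14] D.M. Bates and D.G. Watts, *Relative curvature measures of nonlinearity*, J. R. Statist. Soc. B 42 (1980), pp. 1–25.

[15] A. Zellner, *An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias*, J. Amer. Statist. Assoc. 57 (1962), pp. 348–368.

[16] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), pp. 335–343.

[17] A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[18] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

## Appendix A: Proofs

Positive constants $c,C$ may depend on the model and the truth. They do not depend on the sample size or on the levels of the series (3).

### A.1 *Proof of Lemma 2.1*

(a) Almost surely $S_n\to S$ uniformly on $\Theta$, and $S\ge\Sigma$. Thus $-\ell_n/n\to K$ locally uniformly. It also tends to infinity as $\Lambda$ leaves compact subsets of $\mathcal S$, uniformly in $\theta$ and in large $n$.

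Outside any neighbourhood of the set of minimizers of $K$, we therefore have $\ell_n/n\le-\min K-c$ eventually. On a set of positive prior mass, $\ell_n/n\ge-\min K-c/2$. This proves consistency of $\hat\eta_n$ and exponential concentration of the posterior. Concentration on the set of minimizers does not require regularity.

The precision of the normal factor of $\hat p_n$, divided by $n$, converges to the $\theta$ block of $J$. Under the Wishart factor, $U=\hat\Lambda_n^{-1/2}\Lambda\hat\Lambda_n^{-1/2}$ has the nonrandom density proportional to $|U|^{n/2}e^{-n\operatorname{tr}U/2}$. Laplace's method gives the remaining block.

(b) Put

$$X_n(h)=\ell_n(\eta_o+h/\sqrt n)-\ell_n(\eta_o)+n\{K(\eta_o+h/\sqrt n)-K(\eta_o)\}.$$

Near $\eta_o$, the log-density of one observation is $C^1$ in $\eta$, with gradient bounded by the square-integrable variable $C(1+|y|^2)$. For such a Lipschitz family, [17, Lemma 19.31 and the proof of Corollary 5.53] give two facts. First, $X_n(h)=\xi_n'h+o_P(1)$ locally uniformly, where $\xi_n$ is the centred, normalized score. Second,

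$$E\sup_{|h|\le R}|X_n(h)|\le CR\qquad(R\le c\sqrt n).$$

Summing over dyadic $R$ gives $|X_n(h)|\le O_P(1)(1+|h|)^{3/2}$ on $|h|\le c\sqrt n$. Under quadratic growth it follows that, on this ball,

$$\ell_n(\eta_o+h/\sqrt n)-\ell_n(\eta_o)\le O_P(1)-c|h|^2.\tag{A1}$$

Together with consistency, this gives $\sqrt n(\hat\eta_n-\eta_o)=O_P(1)$.

(c) The local log-likelihood is now $\xi_n'h-\frac12H(h)+o_P(1)$. Hence $\sqrt n(\hat\eta_n-\eta_o)=H^{-1}\xi_n+o_P(1)$. The bound (A1), part (a) and continuity of the prior give $L_1$ convergence. If $\mu=f_{\theta_o}$, direct expansion gives $H=J$. ■

### A.2 *Proof of Proposition 3.1*

Take $n=4^j$ and use the coordinates $h=2^j(\eta-\eta_o)$. By Lemma 2.1, $\hat p_n$ is within $o_P(1)$ of a normal density with precision $J$ and centre $O_P(1)$. With high probability that density is bounded below on the unit ball. So the logarithm of the ratio of $p_n$ to it tends to zero in measure there, in probability.

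Put $\mathcal E(h)=K(\eta_o+h)-K(\eta_o)-\frac12J(h)$. By Lemma 2.1(b), $4^j\mathcal E(2^{-j}h)$ differs from a random affine function by a term tending to zero in measure, in probability. Since $\mathcal E$ is deterministic, we may select one outcome for each $j$. This gives deterministic $c_j\in\mathbb R$ and $l_j\in\mathbb R^k$ such that

$$4^j\{\mathcal E(2^{-j}h)-c_j-2^{-j}l_j'h\}\longrightarrow0\quad\text{in measure on the unit ball.}\tag{A2}$$

Affine functions that tend to zero in measure on a ball have coefficients tending to zero. Comparing (A2) for $j$ and $j+1$ therefore gives

$$c_{j+1}-c_j=o(4^{-j}),\qquad l_{j+1}-l_j=o(2^{-j}).$$

Since $K$ is differentiable and stationary at $\eta_o$, we have $\mathcal E(h)=o(|h|)$. Hence (A2) also gives $c_j\to0$ and $l_j\to0$. Summing the increments from $j$ to infinity yields $c_j=o(4^{-j})$ and $l_j=o(2^{-j})$. Substitution in (A2) finishes the proof. ■

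### A.3 *Proof of Theorem 3.2*

Clearly (i) implies (ii).

**(iii) implies (i).** By $H_2$, the map $\theta\mapsto B(\theta)$ is a $C^1$ diffeomorphism onto its image. Let $Q=E[zz']$, and let $B_*$ be the population least squares coefficient. Then

$$S(\theta)=S_*+(B(\theta)-B_*)Q(B(\theta)-B_*)'$$

for a matrix $S_*$ not depending on $\theta$. Stationarity at $\eta_o$ gives $\Lambda_o(B(\theta_o)-B_*)Q=0$, so $B(\theta_o)=B_*$.

Almost surely, the ordinary least squares estimate $\hat B$ thus lies in the image of $B$ for large $n$, and equals $B(\hat\theta_n)$. With $Q_n$ the empirical version of $Q$,

$$\ell_n(\eta)-\ell_n(\hat\eta_n)=\frac n2\big\{\log|\Lambda\hat\Lambda_n^{-1}|-\operatorname{tr}\Lambda\hat\Lambda_n^{-1}+d-\operatorname{tr}\Lambda(B(\theta)-\hat B)Q_n(B(\theta)-\hat B)'\big\}.$$

At $\eta=\hat\eta_n+h/\sqrt n$ this converges to $-J(h)/2$. It is at most $-c|h|^2$ while $\eta$ is in a fixed neighbourhood of $\eta_o$. Dominated convergence and Lemma 2.1(a) give (i).

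**(ii) implies (iii).** There are three steps.

*Step 1: truths in a normal direction.* Let $\theta_*$ be interior and write $g_\theta=f_\theta-f_{\theta_*}$. Let $w$ be a bounded function with

$$\langle w,g_\theta\rangle\le C|\theta-\theta_*|^2\qquad(\theta\in\Theta).\tag{A3}$$

In particular, $w$ is orthogonal to the range of $\dot f_{\theta_*}$.

For small $\tau>0$, consider the Gaussian truth

$$\mu=f_{\theta_*}+\tau w,\qquad\Sigma=I-\tau^2E[ww'].$$

With $\Lambda=I+\Delta$ and $\eta_*=(\theta_*,I)$, direct calculation gives

$$2\{K(\eta)-K(\eta_*)\}=\{\operatorname{tr}\Delta-\log|\Lambda|\}+\langle g_\theta,\Lambda g_\theta\rangle-2\tau\langle w,g_\theta\rangle-2\tau\langle w,\Delta g_\theta\rangle.\tag{A4}$$

Put $\rho=|\eta-\eta_*|$. Since $\Theta$ is bounded and $\theta\mapsto f_\theta$ is bi-Lipschitz, the first two terms together are at least $c\min(\rho^2,\rho)$. The last two together are at least $-C\tau\min(\rho^2,\rho)$. For small $\tau$, the truth is therefore regular, has quadratic growth at $\eta_o=\eta_*$, and is covered by (ii).

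The first two terms of (A4) equal $J(\eta-\eta_*)+o(\rho^2)$. Proposition 3.1 now gives

$$r^{-2}\langle w,g_{\theta_*+ru}\rangle+\langle w,\Delta\dot f_{\theta_*}u\rangle\longrightarrow0$$

in measure in $(u,\Delta)$ near the origin, for $r=2^{-j}$. The first term does not depend on $\Delta$, while the second is linear in $\Delta$. Consequently

$$\langle w,\Delta\dot f_{\theta_*}u\rangle=0\ \text{ for all }u,\Delta,\qquad r^{-2}\langle w,g_{\theta_*+ru}\rangle\to0\ \text{ in measure near }u=0.\tag{A5}$$

*Step 2: the model is flat.* Fix an interior $\theta_1$ and let $T$ be the range of $\dot f_{\theta_1}$. Orthogonal projection on $T$ provides a $C^1$ local coordinate $v=\chi(\theta)$, ranging over a ball of $T$, in which

$$f_\theta=f_{\theta_1}+v+\Gamma(v),\qquad\Gamma(v)\perp T,\qquad\Gamma(0)=0,\qquad D\Gamma(0)=0.$$

Fix a bounded $w_0\perp T$ and set $\varphi(v)=\langle w_0,\Gamma(v)\rangle$.

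Suppose that $\varphi$ is not convex. Then there are a segment and an affine function $l$ such that $\varphi-l$ vanishes at the endpoints and is positive somewhere between them. Use coordinates $(v_1,v_\perp)$ along and across the segment. For small $\epsilon_1>0$ and large $L$, the function

$$\varphi-l+\epsilon_1v_1^2-L|v_\perp|^2$$

attains its maximum over a thin cylinder around the segment at an interior point $v_*$. Hence, for small $\zeta$,

$$\varphi(v_*+\zeta)-\varphi(v_*)-\langle\nabla\varphi(v_*),\zeta\rangle\le-\epsilon_1\zeta_1^2+L|\zeta_\perp|^2.\tag{A6}$$

Take $\theta_*=\chi^{-1}(v_*)$ and $w=w_0-\nabla\varphi(v_*)$, where the gradient is an element of $T$. For $\zeta=\chi(\theta)-v_*$, the left side of (A6) is exactly $\langle w,g_\theta\rangle$. Thus (A3) holds near $\theta_*$, and it holds elsewhere by boundedness.

At $\theta=\theta_*+ru$ we have $\zeta=rD\chi(\theta_*)u+o(r)$. So (A6) keeps $r^{-2}\langle w,g_{\theta_*+ru}\rangle$ below a negative constant on an open set of small $u$. This contradicts (A5).

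Therefore $\varphi$ is convex. Replacing $w_0$ by $-w_0$ shows that it is affine, and hence zero. Choosing $w_0=\Gamma(v)$ gives $\Gamma(v)=0$. The tangent space is thus locally constant, and connectedness gives $f_\theta\in f_{\theta_1}+T$ throughout $\Theta$.

*Step 3: the regressors are common.* Every bounded $w\perp T$ now satisfies (A3). For $g\in T$ and symmetric $\Delta$, take $w$ to be the component of $\Delta g$ orthogonal to $T$. The first part of (A5) gives $w=0$. Thus $\Delta T\subset T$.

Symmetric matrices generate the full matrix algebra, so $T$ is invariant under every matrix unit. It follows that $T=W^d$, where $W$ is the space of first coordinates of elements of $T$. A basis of $W$ gives (1). ■

### A.4 *Proof of Proposition 4.1*

On a finite design we can write $K(\eta)=K_0(\eta)-t\cdot\nu(\eta)$, where

$$t=\big((P_X\{x\}\mu(x))_{x\in\mathcal X},\,E[yy']\big),\qquad\nu(\eta)=\big((\Lambda f(x,\theta))_{x\in\mathcal X},\,-\Lambda/2\big),\tag{A7}$$

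and $K_0(\eta)=\frac12\{\langle f_\theta,\Lambda f_\theta\rangle-\log|\Lambda|\}$. The map $(\mu,\Sigma)\mapsto t$ is a diffeomorphism onto an open set. The map $\nu$ is one-to-one, with one-to-one derivative.

The function $\Psi(t)=\max_\eta\{t\cdot\nu(\eta)-K_0(\eta)\}$ is convex and finite on that open set. By Alexandrov's theorem [18], it has a second-order expansion at almost every $t$. At such a point, every maximizer $\eta_o$ satisfies $\nu(\eta_o)=\nabla\Psi(t)$, so the maximizer is unique. Moreover, for small $a$,

$$(t+a)\cdot\nu(\eta)-K_0(\eta)\le\Psi(t+a)\le\Psi(t)+a\cdot\nu(\eta_o)+C|a|^2.$$

Taking $a=\{\nu(\eta)-\nu(\eta_o)\}/(2C)$ gives quadratic growth.

Now suppose that $\dot f$ is Lipschitz. By Rademacher's theorem [18], $D\nu$ and $\nabla K_0$ are differentiable outside a null set $Z$ of parameters. An interior minimizer solves $D\nu(\eta)'t=\nabla K_0(\eta)$.

Locally, choose an invertible $k\times k$ minor of $D\nu$ and split $t=(t_1,t_2)$ accordingly. The equation expresses $t_1$ as a locally Lipschitz function of $(\eta,t_2)$. The resulting map $(\eta,t_2)\mapsto t$ is locally Lipschitz between spaces of equal dimension, so it sends the null set $\{\eta\in Z\}$ to a null set. Countably many such neighbourhoods suffice.

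For almost every regular truth, $K$ therefore has a second-order expansion at $\eta_o$. Its Hessian is positive definite by quadratic growth. Apply Lemma 2.1(c). ■

### A.5 *Proof of Theorem 4.2*

By absolute continuity and a countable covering, it suffices to take $(\mu,\Sigma)$ uniform on a small closed ball. Condition on a sequence $(x_i,e_i)$ for which the design frequencies and the empirical first and second moments of the $e_i$ at each design point converge to their population values.

With the notation (A7),

$$\ell_n=n\{t_n\cdot\nu-K_{0,n}\},\qquad t_n=\Big(\Big(\frac1n\sum_{i:x_i=x}y_i\Big)_{x\in\mathcal X},\ \frac1n\sum_iy_iy_i'\Big),$$

where $K_{0,n}$ depends only on the design. On the ball, the map $(\mu,\Sigma)\mapsto t_n$ converges in $C^1$ to the diffeomorphism $(\mu,\Sigma)\mapsto t$. For large $n$, the vector $t_n$ therefore has bounded support and a bounded density, uniformly in $n$.

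By the argument in A.1(a), the posterior mass of $\Lambda$ outside a fixed compact convex set $\mathcal S_0\subset\mathcal S$ tends to zero. We may thus restrict the prior density $\pi$ to $\Theta\times\mathcal S_0$. Define

$$\Psi_n(t)=\frac1n\log\int_{\Theta\times\mathcal S_0}e^{n(t\cdot\nu-K_{0,n})}\pi\,d\eta .$$

Its gradient is bounded by $\sup|\nu|$. Its Laplacian at $t$ is $n$ times the trace of the covariance of $\nu$ under the corresponding posterior. By the divergence theorem, the integral of this nonnegative Laplacian over any fixed ball is bounded uniformly in $n$.

Since $t_n$ has a bounded density and $\nu$ is bi-Lipschitz on $\Theta\times\mathcal S_0$, the posterior variance of $\eta$ is $O_P(1/n)$.

Choose $L_n\to\infty$ so slowly that $(2L_n^2)^kN_n\le M_n$. By Chebyshev's inequality, a cube of side $L_n/\sqrt n$ carries posterior mass $1-o_P(1)$. Cover it by at most $(2L_n^2)^kN_n$ disjoint boxes, with sides

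$$\delta=\delta_n/L_n\ \text{ in }\theta,\qquad\rho=1/(L_n\sqrt n)\ \text{ in }\Lambda .$$

The intersection of each box with $\Theta\times\mathcal S_0$ is convex. On it, $\ell_n$ differs from a first-order Taylor polynomial by at most

$$Cn\{\delta\omega(\delta)+\delta\rho+\rho^2\}\le C/L_n .$$

The oscillation of $\log\pi$ on these sets also tends to zero uniformly. Each conditional posterior is therefore within $o(1)$, uniformly, of a log-affine density on a convex set. Mixing these log-concave densities with the normalized posterior weights proves the theorem. ■

### A.6 *A reduction for the models (3)*

Fix a regular truth with misspecified mean. Work on the event of probability one on which the sample mean $\bar y$ and the sample covariance $C_n$ converge to $\mu$ and $\Sigma$. Here

$$S_n(\theta)=C_n+(\bar y-f(\theta))(\bar y-f(\theta))'.$$

Let $\mathcal B$ be a small closed cube centred at $\theta_o$. Under the flat prior on $\mathcal B\times\mathcal S$, the posterior also concentrates at $\eta_o$. By continuity of the original prior, the two posteriors are within $o(1)$ in $L_1$.

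Integrating out $\Lambda$ under the flat prior gives a density proportional to $|S_n(\theta)|^{-(n+d+1)/2}$ on $\mathcal B$. This density is proportional to $e^{-nV(\theta)}$, where

$$V(\theta)=\mathcal V_n(\theta,F(\theta)),\qquad\mathcal V_n(\theta,\lambda)=\frac{n+d+1}{2n}\log\big\{1+\|\bar y-(\theta,\lambda)\|^2_{C_n^{-1}}\big\}.$$

Marginalization preserves log-concavity and decreases $L_1$ distances. It is therefore enough to apply Lemma 5.1 to this density.

The functions $\mathcal V_n$ converge in $C^2$ on compact sets to a limit $\mathcal V$. At $(\theta_o,F(\theta_o))$ we have $\partial_\lambda\mathcal V\ne0$. Otherwise stationarity of $\mathcal V(\theta,F(\theta))$ would make the whole gradient of $\mathcal V$ vanish, which forces $\mu=f(\theta_o)$.

Let $\sigma$ be the sign of this derivative. For some $\tau>0$ and all large $n$, we have $\tau\le\sigma\partial_\lambda\mathcal V_n\le2\tau$ on a fixed neighbourhood of $(\theta_o,F(\theta_o))$. We choose $\mathcal B$ small enough that the graph of $F$ over $\mathcal B$ lies in its interior.

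Put $o=0$ if $\sigma=1$ and $o=1/2$ if $\sigma=-1$. Define

$$\mathcal L=(\mathbb Z+o)^s,\qquad d_i(\theta)=\operatorname{dist}_\infty(\theta/P_i,\mathcal L),\qquad U_i(\theta)=A_i\sum_a\psi(\theta_a/P_i-o).$$

By (2), $F=\text{constant}+\sigma\sum_iU_i$ and $U_i\asymp A_id_i^b$. The lattices $P_i\mathcal L$ increase with $i$, because the ratios $P_i/P_{i+1}$ are odd integers.

Finally, let

$$V_l(\theta)=\mathcal V_n\Big(\theta,\ F(\theta)-\sigma\sum_{i>l}U_i(\theta)\Big),\qquad v_l=\min_{\mathcal B}V_l,\qquad v=\min_{\mathcal B}V.$$

There is an $l_0$ such that the following hold on $\mathcal B$, for all $l\ge l_0$ and all large $n$:

$$\tau U_{l+1}\le V_{l+1}-V_l\le2\tau U_{l+1},\qquad V_l\uparrow V,\tag{A8}$$

$$\|D^2V_l(\theta)\|\le C+C\sum_{i\le l}A_iP_i^{-2}d_i(\theta)^{b-2}.\tag{A9}$$

The first follows from the bounds on $\partial_\lambda\mathcal V_n$. The second follows from the chain rule, (2) and $\sum A_i/P_i<\infty$.

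Let $\mathcal B_0$ be the concentric cube with half the side of $\mathcal B$. By uniqueness of $\theta_o$ and uniform convergence, we may also assume that every minimizer of $V_l$ lies in $\mathcal B_0$. In particular, $\nabla V_l$ vanishes at these minimizers. The normalized mass of $e^{-nV}$ outside $\mathcal B_0$ tends to zero.

Write $Z_n=\int_{\mathcal B}e^{-nV}$. Since $V\ge v_{m-1}$, each cell of the lattice $P_m\mathcal L$ has mass at most

$$\gamma=P_m^se^{-nv_{m-1}}/Z_n.\tag{A10}$$

### A.7 *Proof of Theorem 5.2*

Take $b=2$, and put

$$A_m=P_m\omega(P_m),\qquad n_m=\lceil m/A_m\rceil,\qquad\kappa_m=1+\sum_{i\le m}A_i/P_i^2 .$$

Choose $P_1$ with $A_1\le1$. For $m\ge2$, choose $P_m$ recursively so small that

$$\omega(P_m)\le\tfrac12\omega(P_{m-1}),\qquad A_m\le\frac{A_{m-1}}{m^2},\qquad\frac{A_m}{P_m^2}\ge m^2\kappa_{m-1},\qquad\frac{M_{n_m}}{N_{n_m}}\le(m^4\kappa_{m-1})^{-s}.\tag{A11}$$

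This is possible because $\omega(t)/t\to\infty$ and $M_n/N_n\to0$.

The numbers $\omega(P_m)$ decrease geometrically and the numbers $\omega(P_m)/P_m$ increase geometrically. By concavity of $\omega$,

$$\sum_m\omega(P_m)\min(1,t/P_m)\le4\omega(t).$$

Thus the model is $C^{1,\omega}$.

Fix a large $m$ and write $n=n_m$, $P=P_m$ and $\kappa=\kappa_{m-1}$. Then

$$m\le nA_m\le m+1,\qquad n\kappa P^2\to0,\qquad n\sum_{i>m}A_i\le C,\qquad\|D^2V_{m-1}\|\le C\kappa .$$

*Each cell has small mass.* On a cube of half-side $L=(n\kappa)^{-1/2}$ around a minimizer of $V_{m-1}$, we have $V_{m-1}\le v_{m-1}+C/n$. Note that $L/P\to\infty$.

The set $\{d_m\le m^{-1/2}\}$ occupies a fraction at least $cm^{-s/2}$ of this cube. On it, (A8) gives $V\le V_{m-1}+C/n$. Hence

$$Z_n\ge cL^sm^{-s/2}e^{-nv_{m-1}},\qquad\gamma\le C(P\sqrt{n\kappa m})^s .$$

At $\delta=P/(m+1)$ we have $\delta\omega(\delta)\le A_m/(m+1)\le1/n$. Thus $\delta_n\ge P/(m+1)$, so that $N_n\le\{(m+1)/(P\sqrt n)\}^s$. By (A11),

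$$M_n\gamma\le C(m^{3/2}\kappa^{1/2})^s\,M_n/N_n\longrightarrow0 .$$

*The teeth carry almost all the mass.* Let $\theta\in\mathcal B_0$ satisfy $d_m(\theta)>m^{-1/4}$. By (A8),

$$nV(\theta)\ge nV_{m-1}(\theta)+c\sqrt m .$$

Choose $\zeta\in P\mathcal L$ so that each coordinate of $\zeta-\theta$ has absolute value in $[P,2P]$ and sign opposite to the corresponding partial derivative of $V_{m-1}$ at $\theta$. Either sign may be used if that derivative is zero.

On the cube of half-side $P/\sqrt m$ around $\zeta$, the linear term in the Taylor expansion of $V_{m-1}$ at $\theta$ is nonpositive. On that cube, therefore,

$$nV\le nV_{m-1}(\theta)+Cn\kappa P^2+C\le nV_{m-1}(\theta)+C .$$

It follows that

$$e^{-nV(\theta)}\le Cm^{s/2}e^{-c\sqrt m}P^{-s}\int_{|\tilde\theta-\theta|_\infty\le3P}e^{-nV(\tilde\theta)}\,d\tilde\theta .$$

Integrating over these $\theta$ bounds their normalized mass by $Cm^{s/2}e^{-c\sqrt m}$, which tends to zero. Lemma 5.1 with $\delta=m^{-1/4}$ completes the proof. ■

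### A.8 *Proof of Theorem 5.4*

The model is $C^{1,\alpha}$ because $\sum_mP_m^\alpha\min(1,t/P_m)\le Ct^\alpha$.

The idea is that minimizers are forced into the flat parts of $\psi$. There the coarse function $V_{m-1}$ is almost constant across many periods of the next level.

*Step 1: curvature near the minimizers.* For $x\ge0$, consider the assertion

$$v-v_{l-1}\le CA_l9^{-xl}\qquad(l>l_0),\tag{$\mathrm C_x$}$$

with a constant uniform in $l$ and in large $n$. It holds for $x=0$ by (A8).

Assume that it holds for some $x\le6$. Let $l\ge l_0$ and let $\theta^*$ minimize $V_l$. For $l_0<i\le l$,

$$\tau U_i(\theta^*)\le V_l(\theta^*)-V_{i-1}(\theta^*)\le v-v_{i-1}.$$

Hence $d_i(\theta^*)\le C9^{-xi/b}$. Since $x/b\le1/4$, the same bound, with a larger constant, holds throughout the cube

$$|\theta-\theta^*|_\infty\le3^{-l}P_l=3^{l+1}P_{l+1}.\tag{A12}$$

On this cube, (A9) gives

$$\|D^2V_l\|\le C+C\sum_{i\le l}P_i^{\alpha-1}9^{-x(1-2/b)i}\le CP_l^{\alpha-1}9^{-x(1-2/b)l}\le C\frac{A_{l+1}}{P_{l+1}^2}\,9^{-x'(l+1)},\tag{A13}$$

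where

$$x'=x+1-\alpha-\frac{2x}{b}\ge x+\frac{1-\alpha}{2}.$$

The second inequality in (A13) holds because the ratio of consecutive terms of the sum tends to infinity. The levels $i\le l_0$ only affect the constant.

Let $\zeta$ be a point of $P_{l+1}\mathcal L$ nearest to $\theta^*$. The lattices are nested, so $U_i(\zeta)=0$ for all $i>l$. Since $\nabla V_l(\theta^*)=0$, (A13) yields

$$v\le V(\zeta)=V_l(\zeta)\le v_l+CA_{l+1}9^{-x'(l+1)} .$$

This is $(\mathrm C_{x'})$. Finitely many repetitions give $(\mathrm C_6)$.

Apply (A12) and (A13) once more, with $x=6$ and $l=m-1$. On a cube of half-side $3^mP_m$ around a minimizer of $V_{m-1}$,

$$V_{m-1}\le v_{m-1}+CA_m9^{-5m}.\tag{A14}$$

*Step 2: a comb at every sample size.* For each large $n$, define $m$ by

$$2^m/A_m\le n<2^{m+1}/A_{m+1}.$$

Then

$$nA_m\le C9^{3m},\qquad nA_{m+1}\le2^{m+1},\qquad n\sum_{i\ge m+2}A_i\le C .$$

Within the cube of (A14), consider the set on which

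$$d_m\le3^{-m/4}\qquad\text{and}\qquad d_{m+1}\le3^{-m/24}.$$

Since $b\ge24$, both $nU_m$ and $nU_{m+1}$ are bounded there. By (A8) and (A14), $nV\le nv_{m-1}+C$ on this set.

Because $P_{m+1}=o(3^{-m/4}P_m)$, its volume is at least

$$c\,(3^mP_m)^s\,3^{-ms/4}\,3^{-ms/24}\ge c\,3^{2ms/3}P_m^s .$$

Therefore $Z_n\ge c\,3^{2ms/3}P_m^se^{-nv_{m-1}}$, and (A10) gives

$$\gamma\le C3^{-2ms/3}.$$

On the set $\{d_m>1/m\}$, we have $nV\ge nv_{m-1}+c2^mm^{-b}$. Its normalized mass is at most

$$C3^{sm^2}\exp(-c2^mm^{-b})\longrightarrow0 .$$

Finally, $\log n\le(m+1)\log2+2(m+1)^2\log3$, so $\sqrt{\log n}\le3m/2$ for large $n$. With $M=\lfloor e^{\sqrt{\log n}/3}\rfloor$, we obtain

$$M\gamma\le Ce^{m/2}3^{-2m/3}\longrightarrow0 .$$

Lemma 5.1 with $\delta=1/m$ shows that $R_n(M)\to2$ along the whole sequence. ■
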